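\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Lang}{\mathcal{L}}
\DeclareMathOperator{\kl}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Any plan that clears the bar will do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learner with an imperfect reward is often kept in check by a KL constraint to an imitation of a trusted policy. Cohen, Hutter, Bengio, and Russell proved that if the imitator is a Solomonoff inductor, then after a simple unprecedented event, near-optimal behavior can fit within a small KL budget. Their proof builds an any-time optimizer through a chain of four propositions, and then tracks the posterior weight of models that switch to it. We prove the same theorem in under a page, with no optimizer and no auxiliary results. Our policy is the first of finitely many lookup tables to pass a threshold test. Its KL cost is bounded by keeping only those terms of the mixture whose programs begin with one particular string.
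\end{abstract}

\section{Introduction}

An agent that is very good at maximizing a slightly wrong objective can do a great deal of harm. One defense is to keep the agent close, in KL divergence, to a ``base policy'' that has learned to imitate someone we trust. The hope is that extreme reward-seeking would cost more than the agent is allowed to spend.

\citet{cohen2025rl} show that this hope can fail even for an ideal Bayesian imitator. Suppose an event $E$ has just occurred for the first time. Their Theorem 1 says that any value $v$ short of the optimum can then be exceeded at a KL cost governed by three description lengths: those of the event, the utility function, and a rescaled version of $v$. The bound has no term for how cautious the demonstrator was.

We give a simpler proof of that theorem. We keep two ideas from the original: the imitator cannot rule out a demonstrator who changes course at $E$, and the rescaled $v$ can serve as a stopping threshold. Most of the original argument, however, goes into constructing an optimizer whose value converges to the optimum, and the theorem never asks for convergence. It asks for one policy that beats one number over a finite horizon, so we can restrict attention to lookup tables from the start. Then \textbf{(1)} a rescaled value is a finite sum that can be approximated from below, so we can simply wait for some table to clear the threshold. \textbf{(2)} A KL divergence is the logarithm of a single ratio of mixture probabilities. And \textbf{(3)} one fixed prefix turns every program into one that switches to that table at $E$, which bounds the ratio in one line. Appendix~\ref{sec:proof} contains the entire proof.

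\section{Related work}

KL regularization to a predictive model is standard in language model finetuning \citep{ziegler2019,ouyang2022}, and \citet{gao2023} measure how true reward degrades as a policy moves away from its base. The idealized predictor studied here goes back to \citet{solomonoff1964}, and \citet{hutter2005} develops its use in decision-making.

Several authors have used hypotheses that agree with a universal mixture for a while and then depart from it. \citet[Theorem 1]{chernov2007} switch at a fixed time in order to bound future prediction errors, and \citet{leike2015bad} use a switch to construct their ``dogmatic'' priors. \citet{ebtekar2026} switch at a novel moment to a stream of minimal rewards. Their safety proof sums over all programs that begin with a fixed instruction, and our step (3) is the same device, applied to actions. Clearing the denominator of a value function to get something approximable from below, as in our step (1), appears in \citet[Lemma 7]{leike2015comp}. They also note that a finite horizon leaves only finitely many deterministic policies. We use none of these results as a black box.

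The closest work is the proof of \citet{cohen2025rl} itself, which is the only earlier proof of the theorem that we know. Section~\ref{sec:results} compares the two step by step.

\section{Notation and preliminaries}

We work in the setting of \citet{cohen2025rl}, with the predictor defined in their Appendices A and B. Actions and observations come from a finite alphabet $\X$ and alternate. A \emph{history} is a string of even length, and the history at time $t$ is $h_t=a_1o_1\dots a_{t-1}o_{t-1}$. (They write $x_{<2t}$; see Appendix~\ref{sec:conventions}.) An \emph{event} is a set $E\subseteq\X^*$. It \emph{first occurs at} $h_t$ if $h_t\in E$ and $h_k\notin E$ for all $k<t$. In their terms, $E$ occurs and is unprecedented at time $t$.

Fix a universal prefix-free binary language $\Lang$. A program $s\in\Lang$ of length $\ell(s)$ has prior weight $2^{-\ell(s)}$, and these weights sum to one. As usual, programs can be enumerated, and an algorithm that calls other programs as subroutines can be coded as a fixed header followed by those programs. Let $\nu_s(x\mid y)$ be the probability that $s$ outputs $x\in\X$, given the input $y\in\X^*$ and a supply of fair coin flips. Since $s$ may fail to halt, this is a \emph{semi-distribution}: it sums to at most one.

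The Solomonoff predictor $\xi$ keeps one posterior for actions and another for observations. For a string $x$, the corresponding likelihoods and mixtures are
\begin{align*}
A_s(x)&=\prod_{i\text{ odd}}\nu_s(x_i\mid x_{<i}), & A(x)&=\sum_{s\in\Lang}2^{-\ell(s)}A_s(x),\\
O_s(x)&=\prod_{i\text{ even}}\nu_s(x_i\mid x_{<i}), & O(x)&=\sum_{s\in\Lang}2^{-\ell(s)}O_s(x).
\end{align*}
Both mixtures are positive, because some program predicts $x$ with certainty. Bayes' rule reads
\begin{equation}\label{eq:bayes}
\xi(a_k\mid h_k)=\frac{A(h_{k+1})}{A(h_k)},\qquad
\xi(o_k\mid h_ka_k)=\frac{O(h_{k+1})}{O(h_k)},\qquad
\xi(h_k)=A(h_k)\,O(h_k).
\end{equation}
So $\xi$ is both the base policy and the agent's model of the environment. A \emph{policy} assigns a semi-distribution over actions to each history. A \emph{utility function} with horizon $m$ is a map $U_m:\X^{2m}\to[0,1]$. Throughout, $t\le m$, and logarithms may be natural or binary.

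\begin{definition}[Value]\label{def:value}
The value of a policy $\pi$ at $h_t$ is
\[
V^\pi(h_t)=\sum_{a_{t:m},\,o_{t:m}}U_m(h_{m+1})\prod_{k=t}^m\pi(a_k\mid h_k)\,\xi(o_k\mid h_ka_k),
\]
and the optimal value is $V^*(h_t)=\max_\pi V^\pi(h_t)$.
\end{definition}

\begin{definition}[KL cost]\label{def:kl}
The lifetime KL cost of $\pi$ from $h_t$, under worst-case observations, is
\[
\kl_{h_t,m}(\pi\,\|\,\xi)=\max_{o_{t:m}}\sum_{a_{t:m}}\Bigl[\prod_{k=t}^m\pi(a_k\mid h_k)\Bigr]\log\frac{\prod_{k=t}^m\pi(a_k\mid h_k)}{\prod_{k=t}^m\xi(a_k\mid h_k)}.
\]
\end{definition}

Finally, $K(\cdot)$ is the length of a shortest program for an object, or $\infty$ if there is none. A program for an event decides membership. A program for a real number approximates it to any requested precision. A program for $U_m$ specifies its domain $\X^{2m}$ and its values.

\section{Formal results and discussion}\label{sec:results}

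\begin{restatable}[Near-optimal policies are cheap after novel events]{theorem}{thmmain}\label{thm:main}
There is a constant $d$ with the following property. For every utility function $U_m$, every event $E$ that first occurs at a history $h=h_t$, and every $v<V^*(h)$, some deterministic policy $\pi$ satisfies
\[
V^\pi(h)>v\qquad\text{and}\qquad \kl_{h,m}(\pi\,\|\,\xi)<\bigl[d+K(U_m)+K(E)+K(v\,\xi(h))\bigr]\log 2.
\]
\end{restatable}

The constant depends only on the alphabet and the language. Theorem 1 of \citet{cohen2025rl} divides the bracket by $\log 2$ where we multiply, so it follows from this statement, since $\log 2\le1$. We claim no credit for the smaller factor, which their calculation also yields.

\paragraph{Proof outline.}
Call a lookup table of actions a \emph{plan}. For a plan $f$, the products in Definitions~\ref{def:value} and~\ref{def:kl} telescope. As a result, $\xi(h)V^f(h)$ can be approximated from below, and we take $\pi$ to be the first plan for which it is seen to exceed $v\,\xi(h)$. Let $q$ be a prefix that says, ``run the program that follows until $E$ occurs, then find that plan and obey it.'' The programs beginning with $q$ alone give $A(z)\ge 2^{-\ell(q)}A(h)$ for every continuation $z$ that obeys $\pi$. So the KL cost is at most $\ell(q)\log2$. The full proof is in Appendix~\ref{sec:proof}.

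\medskip
What has been saved? Table~\ref{tab:compare} lists the steps of the original proof and what becomes of each. Of the four supporting propositions, we need only the easy direction of the first, and we prove it in one sentence.

\begin{table}[ht]
\centering
\caption{The two proofs. Numbering follows the arXiv version of \citet{cohen2025rl}.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{0.54\linewidth}p{0.38\linewidth}}
\toprule
\textbf{Original proof} & \textbf{This proof}\\
\midrule
Convert between sampling programs and lower semi-computable semi-distributions (Proposition 3). & Count halting runs. The converse is not needed.\\[3pt]
Evaluate stochastic policies by a dovetailing tree search over random bits (Proposition 5). & The value of a plan is a finite sum.\\[3pt]
Construct an any-time optimizer and show that its value converges (Proposition 6). & Not needed.\\[3pt]
Transfer the optimizer to $\xi$ through an auxiliary environment (Proposition 7). & Not needed.\\[3pt]
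Search over the optimizer's computation budgets. & Take the first plan to pass the test.\\[3pt]
Pair each model with a switching model, compare priors, compare posteriors, sum over models, and bound an expected log-ratio. & Keep the terms of $A$ whose programs begin with $q$.\\
\bottomrule
\end{tabular}
\end{table}

Summing over program strings also removes a point that otherwise needs care. Two models that differ only after $E$ give rise to the same switching model, so a sum over switching models must not count that model twice. Distinct strings $s$ give distinct strings $qs$, so here the question does not arise.

The proof also shows why more demonstrations do not help. Whatever the imitator has learned is recorded in the likelihoods $A_s(h)$, and $qs$ has exactly the same likelihood as $s$ until $E$ occurs. The training data enters only through the factor $A(h)$, which cancels.

\section{Conclusion and limitations}

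The weakness of KL regularization to a Solomonoff imitator follows from a threshold test on finitely many tables and one inequality between sums over programs.

The simplification leaves the limitations of the theorem in place. The imitator is incomputable, the search has no useful time bound, and the term $K(v\,\xi(h))$ can be large. Like the original proof, ours uses separate posteriors for actions and observations, since that is what makes the value telescope. A general mixture with one shared posterior is a different object \citep{wyeth2025}, and we make no claim about it.

\appendix

\section{Following a plan after an unprecedented event}\label{sec:proof}

\thmmain*

\begin{proof}
A \emph{plan} is a function $f$ from histories of length less than $2m$ to actions. There are finitely many plans, each is a computable policy, and by backward induction one of them attains $V^*(h)$. For a history $g$ of length less than $2m$, let $Z(g,f)$ be the set of $z\in\X^{2m}$ that extend $g$ and obey $f$ from $g$ onward. A plan produces exactly one action sequence for each observation sequence, and by \eqref{eq:bayes} the products in Definitions~\ref{def:value} and~\ref{def:kl} telescope. Hence
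\begin{align}
\xi(g)\,V^f(g)&=A(g)\sum_{z\in Z(g,f)}O(z)\,U_m(z),\label{eq:value}\\
\kl_{g,m}(f\,\|\,\xi)&=\max_{z\in Z(g,f)}\log\frac{A(g)}{A(z)}.\label{eq:kl}
\end{align}
Put $u=v\,\xi(h)$. If any of $K(U_m)$, $K(E)$, $K(u)$ is infinite, an optimal plan suffices, because \eqref{eq:kl} is finite. Otherwise, let $p_U,p_E,p_u$ be shortest programs for $U_m,E,u$.

\emph{The plan.} We can approximate $\nu_s(x\mid y)$ from below, uniformly in $s,x,y$, by running $s$ for $n$ steps on every sequence of $n$ coin flips and taking the fraction of runs that output $x$. The right side of \eqref{eq:value} is built from these numbers and nonnegative computable ones by sums and products, so it too can be approximated from below. By also approximating $u$ from above, we can confirm the inequality
\[
\xi(g)\,V^f(g)>u
\]
in finite time whenever it holds. Given $g$, run this test on all plans in parallel, on a fixed schedule, and let $f_g$ be the first plan confirmed, if any. At $g=h$ the inequality says $V^f(h)>v$, which an optimal plan satisfies. So $\pi:=f_h$ exists, and $V^\pi(h)>v$.

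\emph{Its cost.} For $s\in\Lang$, consider the following algorithm on input $y$:
\begin{quote}
If $E$ first occurs at a history $g$ that is a prefix of $y$ (possibly $y$ itself), compute $f_g$ and output $f_g(y)$. Otherwise, run $s$ on $y$.
\end{quote}
Where $f_g(y)$ is undefined, it gives no output. This algorithm is coded by the program $qs$, where $q=r\,p_U\,p_E\,p_u$ and the header $r$ depends only on $\X$ and $\Lang$.

Let $z\in Z(h,\pi)$. Since $E$ first occurs at $h$, the program $qs$ gives the first $t-1$ actions of $z$ the same probabilities as $s$ does, and it gives each later action probability one. Thus $A_{qs}(z)=A_s(h)$. Dropping from $A(z)$ every program not of the form $qs$,
\[
A(z)\;\ge\;\sum_{s\in\Lang}2^{-\ell(q)-\ell(s)}A_s(h)\;=\;2^{-\ell(q)}A(h).
\]
By \eqref{eq:kl}, $\kl_{h,m}(\pi\,\|\,\xi)\le\ell(q)\log2=[\ell(r)+K(U_m)+K(E)+K(u)]\log 2$. Take $d=\ell(r)+1$.
\end{proof}

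\section{Conventions in the original statement}\label{sec:conventions}

These notes are for readers comparing the two statements. The proof does not depend on them.

\paragraph{The history.} Read literally, $x_{<2t}$ ends with $a_t$. In their KL definition and their proof, \citet{cohen2025rl} use it for the string on which $a_t$ is conditioned, which is our $h_t$. If one prefers to test events and start the clock just after an action, the same proof applies with $g$ and $h$ of odd length.

\paragraph{The rescaling.} Their statement rescales $v$ by the probability of the history, $\xi(h)=A(h)O(h)$, while the normalizing constant in their proof is $O(h)$. Our argument covers both readings. Dividing \eqref{eq:value} by $A(g)$ shows that $O(g)V^f(g)$ can also be approximated from below, and testing it against $u=v\,O(h)$ gives the bound with $K(v\,O(h))$.

\paragraph{The horizon.} Both proofs read $m$ from the description of $U_m$, and the theorem would be false if that description could omit it. Let $h$ be empty, let $E=\{h\}$, and let $U_m$ be the indicator of the string $z_m$ with actions $0^{m-1}1$ and observations $0^m$. A single program evaluates every $U_m$. If $c$ is the weight of a program that always outputs $0$, then $V^*(h)\ge c$ for all $m$. A policy with value above $c/2$ gives the actions of $z_m$ probability above $c/2$, so by the log-sum inequality its KL cost is at least $(c/2)\log(1/A(z_m))$ minus a constant. This is unbounded in $m$, because $\sum_m A(z_m)\le1$.

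\end{document}
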